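\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\newcommand{\ALGO}{\textsc{ReserveAndFilter}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Cost versus Tardiness\\ on Heterogeneous Machines from the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs with deadlines arrive online and must be run without preemption on rented machines.
There are $k\ge 2$ unrelated machine types, whose prices differ by a factor of at most $c$ and whose largest setup time is $s$.
An online algorithm may finish jobs late by a fixed amount, and its rental cost is compared with that of the best schedule without late jobs.
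We make no assumption on the slack of the jobs or on the volume of the workload, and we do not restrict running time.

No finite competitiveness is possible with tardiness below $s$.
We show that tardiness exactly $s$ suffices, and we determine the optimal competitiveness at this threshold in two regimes.
For every fixed $k$ it is $\Theta(\log c/\log\log c)$ as $c$ grows, with or without randomization.
For $c\le 2^{k^{1/5}}$ it is $\Theta(\sqrt k)$ for randomized and $\Theta(k)$ for deterministic algorithms.
We also give bounds for larger tardiness, which are tight for every fixed $k$.

The main tool is a randomized $O(\sqrt k)$-competitive algorithm for arbitrary monotone covering constraints on $k$ weighted variables.
It shows that the randomized competitiveness of online set cover with $k$ sets is $\Theta(\sqrt k)$.
This was known only up to a logarithmic factor, for unit weights.
\end{abstract}

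\section{Introduction}
A customer of a cloud provider chooses from a long catalogue of virtual machines.
A job that occupies a cheap machine for a day may take seconds on an accelerator.
The accelerator, however, is billed while it boots, and so it pays off only if enough jobs share it.
Booting also takes time, which means that capacity has to be ordered before the scheduler knows what it will be used for.

M\"acker, Malatyali, Meyer auf der Heide and Riechers~\cite{MMMR} introduced a model of this situation with two machine types and hard deadlines.
To make it tractable they assume that every job has a slack of at least $\beta$.
They close with two suggestions: to drop the assumption and let $\beta$ be the tardiness granted to the algorithm, and to admit any number of types.
We take up both.
The question is then how much rent an online scheduler must waste on arbitrary workloads if it promises that no job is late by more than $\beta$.

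\subsection{Problem Description}
\paragraph{Machine Environment}
There are $k\ge2$ types, and any number of machines of each type can be rented.
Type $\tau$ has a price $c_\tau\in[1,c]$ and a setup time $s_\tau>0$.
A machine of this type that is opened at time $a$ and closed at time $b\ge a+s_\tau$ costs $c_\tau(b-a)$.
It can run one job at a time during $[a+s_\tau,b]$.
We write $s=\max_\tau s_\tau$ and call $w_\tau=c_\tau s_\tau$ the \emph{weight} of type $\tau$.

\paragraph{Job Characteristics}
Job $j$ becomes known at its release time $r_j$, together with its deadline $d_j$ and its sizes $p_{j,\tau}\in(0,\infty]$.
It must run without interruption on one machine, starting no earlier than $r_j$.
At least one of its sizes is at most $d_j-r_j$.
Our algorithms treat all larger sizes as infinite.
In our lower bounds, an infinite size can be replaced by any sufficiently large number.

\paragraph{Objective Function}
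The cost of a schedule is the total cost of its machines.
A schedule has \emph{tardiness} $\beta$ if it finishes every job $j$ by $d_j+\beta$, and it is \emph{punctual} if it has tardiness $0$.
We denote by $\OPT(J)$, or just $\OPT$, the least cost of a punctual schedule for the finite job set $J$.
Machines may be opened before the first release, so such a schedule always exists.

\paragraph{Quality Measure}
An online algorithm knows the types and $\beta$, and it must achieve tardiness $\beta$ with probability one.
It is \emph{$\rho$-competitive} if its expected cost is at most $\rho\cdot\OPT$ on every instance; thus the adversary is oblivious.
For $\beta=(1+\varepsilon)s$, the \emph{optimal competitiveness} is the best achievable $\rho$ in the worst machine environment with parameters $k$ and $c$.
As in~\cite{MMMR}, algorithms may solve NP-hard problems.
We write $\log$ for the binary logarithm and let $1/0=\infty$.

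\subsection{Related Work}
The closest work is~\cite{MMMR}.
For two types and instances with slack $(1+\varepsilon)s$, it proves an upper bound of $O(c/\varepsilon+1/\varepsilon^3)$ and a lower bound of $\Omega(c/\varepsilon)$.
There, sizes are scaled to be at least $1$, the range of $\varepsilon$ is $[1/s,1]$, and it is assumed that $\OPT=\Omega(c\cdot\max_j r_j)$.
Postponing all deadlines transfers the upper bound to our setting, under the same restrictions.
The lower bound does not transfer.
Azar et al.~\cite{ABDJ} trade rental cost against maximum delay on identical machines with a setup time, and Saha~\cite{Saha} studies deadlines on identical machines that are billed in fixed periods.
Heterogeneous machines with activation costs, but without deadlines, appear in online load balancing~\cite{AP} and in the power management of data centers~\cite{AQ}.

Choosing among many types contains online set cover~\cite{AAABN}.
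For $k$ sets of unit weight, Korman~\cite{Korman} gave a randomized algorithm with competitiveness $O(\OPT\log(k/\OPT))$.
Together with the trivial bound $k/\OPT$ this yields $\tilde O(\sqrt k)$.
Doron-Arad and Naor~\cite{DN} recently proved a lower bound of $\Omega(\sqrt k)$, which we use.
Levin~\cite{Levin} gives a nearly tight lower bound in terms of both the number of sets and the number of elements.

Jobs with distant deadlines lead to network design with deadlines.
Azar and Touitou~\cite{AT} developed a framework with logarithmic competitiveness for such problems, and Touitou~\cite{Touitou} showed it to be nearly optimal.
We use this framework as a subroutine.
It does not solve our problem by itself, because it presumes that all ways of serving a request stay available until its deadline.
A slow machine, in contrast, has to be chosen long before the deadline.

\subsection{Our Results}
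Let $\beta=(1+\varepsilon)s$ with $\varepsilon\ge0$, and define
\[
\kappa=\max\Bigl\{16,\Bigl\lceil\frac{c}{1+\varepsilon}\Bigr\rceil\Bigr\},\qquad
\Lambda=\frac{\log\kappa}{\log\log\kappa},
\]
\[
\Psi=\log k\cdot\min\{k\Lambda,\ \log\kappa\cdot\log(k\kappa)\}.
\]
We prove that the optimal randomized competitiveness lies between
\[
\Omega\bigl(\min\{\sqrt k,1/\varepsilon\}+\Lambda\bigr)
\quad\text{and}\quad
O\bigl(\min\{\sqrt k,1/\varepsilon\}+\Psi\bigr).
\]
The same bounds hold for deterministic algorithms with $k$ in place of $\sqrt k$ (Theorem~\ref{th:main}).
All hidden constants are absolute.
The bounds match in two regimes.

First, for every fixed $k$, and so for the two types of~\cite{MMMR}, the optimal competitiveness is $\Theta(\Lambda)$ for all $\beta\ge s$.
It stays finite at $\varepsilon=0$, it is sublogarithmic in the price ratio, and it is bounded by a constant exactly when $\beta=\Omega(cs)$.

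Second, for $c\le2^{k^{1/5}}$ and $\varepsilon\le1/\Psi$, the optimal competitiveness is $\Theta(\min\{\sqrt k,1/\varepsilon\})$ with randomization and $\Theta(\min\{k,1/\varepsilon\})$ without.
Outside these two regimes our bounds need not match.

The randomized upper bound rests on a lemma about arbitrary monotone constraints.
It also gives an $O(\sqrt k)$-competitive algorithm for weighted online set cover with $k$ sets, which matches the lower bound of~\cite{DN} (Corollary~\ref{co:cover}).

\section{Preliminaries}
We start with the limits of online algorithms.
The first one follows from the argument that~\cite{MMMR} gives for small slack.

\begin{proposition}
If $\beta<s$, every online algorithm has unbounded competitiveness.
\end{proposition}
\begin{proof}
Consider an instance with a single job.
At any later time $t$, a further job could arrive that runs only on a type with setup time $s$ and has size $d_j-r_j$ there.
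It would have to start by $t+\beta$, and hence on a machine opened before $t$.
So with probability one, such a machine is open at every later integer time, and the cost is infinite.
\end{proof}

From now on $\varepsilon\ge0$, and we scale time so that $\beta=1$.
Then
\begin{equation}\label{eq:weights}
s\le1,\qquad w_\tau\le c_\tau,\qquad w_\tau\le cs\le\kappa .
\end{equation}
An instance with one job that runs on only one type shows that the competitiveness is at least $1$.
Hence we only need to prove the next two bounds when they exceed a suitable constant.

The first construction hides the moment at which an expensive machine should be rented.
A hidden-path construction in the same spirit appears in~\cite{LRL} for set cover with maximum delay.

\begin{lemma}\label{le:lbprice}
Already for two types with equal setup times, every randomized algorithm has competitiveness $\Omega(\Lambda)$.
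\end{lemma}
\begin{proof}
The \emph{cheap} type has price $1$.
The \emph{expensive} type has price $c$ and weight $w=cs$.
Let $R$ be the largest integer for which $\ell_1=6R(8R)^{2R}$ satisfies $R\ell_1\le w$.
We may assume $R\ge4$, and then $R=\Theta(\Lambda)$.

The random instance is built in steps.
Step $i$ has an interval $I_i=[t_i,t_i+\ell_i]$, where $t_1=0$.
Let $p_i=(1-1/R)\ell_i$.
At time $t_i$ we release a batch of $\lceil w/(Rp_i)\rceil$ jobs with deadline $d_i=t_i+p_i$ and size $p_i$ on the cheap type.
Since $p_i\le w/R$, their total size on that type lies in $[w/R,2w/R]$.
Sizes on the expensive type are so small that their sum over the whole instance is at most $s$.
Independently with probability $1/R$, the step is a \emph{miss} and $I_{i+1}=[d_i+3,t_i+\ell_i]$.
Otherwise $I_{i+1}=[t_i+3,d_i]$.
The instance ends after $R^2$ steps or after $2R$ misses, whichever comes first.

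As long as $\ell_i\ge6R$, a miss multiplies the length by at least $1/(2R)$, and any other step multiplies it by at least $1-2/R$.
We have $(1-2/R)^{R^2}\ge4^{-2R}$.
By induction all lengths are therefore at least $6R$, and the intervals are nested.

A punctual schedule can give each job of a missed batch its own cheap machine, at a cost of at most $4w/R$ per batch.
The windows of all other jobs contain the final interval, so one expensive machine runs them at a cost of at most $2w$.
Thus $\OPT\le10w$ on every instance.

Now fix a deterministic algorithm and condition on the history up to step $i$.
A job of this step can run on the cheap type only if it starts by $t_i+1$.
At that time the algorithm does not yet know whether the step is a miss.
If it runs the whole batch on the cheap type, it pays at least $w/R$ for the processing.
Otherwise some job starts on an expensive machine during $[t_i,d_i+1]$, and this machine incurs a cost of at least $w$ during $[t_i-1,d_i+1]$.
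We count that cost only if the step is a miss.
These intervals are disjoint for different misses, so nothing is counted twice.
In both cases the step contributes at least $w/R$ in expectation.

By Markov's inequality, all $R^2$ steps take place with probability at least $1/2$.
The expected cost is thus at least $Rw/2$, and Yao's principle gives a lower bound of $R/20$.
\end{proof}

These instances have a light workload and do not satisfy the assumption on $\OPT$ made in~\cite{MMMR}.
The instances of the next lemma do satisfy it.

\begin{lemma}\label{le:lbtypes}
Even if all prices and all setup times are equal, the competitiveness is $\Omega(\min\{k,1/\varepsilon\})$ for deterministic and $\Omega(\min\{\sqrt k,1/\varepsilon\})$ for randomized algorithms.
\end{lemma}
\begin{proof}
Let all prices be $1$, let $n\le1/(4\varepsilon)$ be a positive integer, and put $\eta=s/(2n)$.
For $i=1,\dots,n$ we release a batch at time $i\eta$ with deadline $i\eta+\eta/4$.
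Each job is described by the set of types on which it can run.
It has the same size on all of them, and the sizes in a batch sum to at most $\eta/4$.
If a set $Y$ of types meets the set of every job, then $\OPT\le2s|Y|$.

Let $X_i$ be the set of types that the algorithm opens before time $(i+1)\eta$.
It depends only on the first $i$ batches, and the algorithm pays at least $s|X_n|$.
Since $\varepsilon s\le\eta/2$, every job of batch $i$ starts before $(i+1)\eta+s$.
Hence $X_i$ meets the set of every job in batch $i$.

For the deterministic bound take $n=\min\{k,\lfloor1/(4\varepsilon)\rfloor\}$ and one job per batch.
The first job runs on all types, and job $i>1$ runs on the types outside $X_{i-1}$.
We stop early if no such type is left.
The algorithm opens at least $n$ types, although a single type can run all jobs.

For the randomized bound we use the following result from the proof of Theorem~1.2 in~\cite[Section~4]{DN}.
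For every sufficiently large $m$ there is a distribution on sequences of $4\lceil\sqrt m\rceil+1$ batches of elements, in a system of $m$ sets, with two properties.
All elements can be covered by $\lfloor\sqrt m\rfloor$ sets.
Any algorithm that covers each batch before it sees the next one buys $\Omega(m)$ sets in expectation.
We identify sets with types and elements with jobs, and choose $m=\min\{k,\lfloor1/(40\varepsilon)\rfloor^2\}$.
The number of batches is then at most $1/(4\varepsilon)$, and the competitiveness is $\Omega(\sqrt m)$.
\end{proof}

\section{An $O(\min\{\sqrt k,1/\varepsilon\}+\Psi)$-competitive Algorithm}
Call job $j$ \emph{urgent} if $d_j-r_j\le2$ and \emph{patient} otherwise.
The two kinds pose the two difficulties seen above.
For urgent jobs, the schedule can be computed in hindsight, but the machines must be ordered in advance.
For patient jobs, there is time to order a fast machine, but a slow one may have to be chosen immediately.

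The algorithm \ALGO{} treats the two kinds on separate machines.
We first study an abstract form of the ordering problem and then turn to each kind of job.

\subsection{Reservations}
In the \emph{reservation problem} we are given positive weights $w=(w_1,\dots,w_k)$ and a budget $B>0$.
Nonempty families
\[
\{m\in\N^k: w\cdot m\le B\}\supseteq\F_1\supseteq\F_2\supseteq\dots\supseteq\F_n
\]
are fixed in advance and revealed one at a time.
After seeing $\F_t$, we must name a \emph{reserve} $z_t\in\N^k$ with $z_t\ge m$ for some $m\in\F_t$.
Inequalities and maxima of vectors are taken coordinatewise.
A \emph{round} is a maximal run of consecutive steps with the same reserve.
We want both the number of rounds and $w\cdot\max_t z_t$ to be small.

The deterministic choice $z_{t,\tau}=\lfloor B/w_\tau\rfloor$ needs one round and weight at most $kB$.
Korman's approach~\cite{Korman} is to sample a uniformly random surviving solution.
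The number of rounds is then logarithmic in the number of candidates, which is too large by a factor of $\log k$ when solutions consist of $\sqrt k$ items.

We save this factor by adding the sampled solution to a random vector that is paid for only once.
The idea of adding a random set comes from the proofs of the spread lemma and of the Kahn--Kalai conjecture~\cite{ALWZ,PP}.
We choose the distribution of the sample so that the sum resembles the random vector as closely as possible.

Let $D(\cdot\|\cdot)$ denote relative entropy in bits.
We use the Pythagorean inequality of Csisz\'ar~\cite[Theorem~2.2]{Csiszar}: if $P$ minimizes $D(\cdot\|\mu)$ over a convex set of distributions and the minimum is finite, then every $P'$ in this set satisfies
\begin{equation}\label{eq:pyth}
D(P'\|\mu)\ge D(P'\|P)+D(P\|\mu).
\end{equation}

\begin{lemma}\label{le:reserve}
There is a randomized algorithm for the reservation problem with at most $16\sqrt k$ rounds in expectation and with $\E[w\cdot\max_t z_t]\le19\sqrt k\,B$.
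\end{lemma}
\begin{proof}
Let $u=B/\sqrt k$ and
\[
Y_t=\bigl\{(\lfloor w_\tau m_\tau/u\rfloor)_\tau : m\in\F_t\bigr\},\qquad
U_t=\{Z\in\N^k: Z\ge y\text{ for some }y\in Y_t\}.
\]
Both sets shrink with $t$, and $\|y\|_1\le\sqrt k$ for all $y\in Y_t$.
Every $Z\in U_t$ yields a valid reserve $z(Z)$ for step $t$, namely $z(Z)_\tau=\lfloor(Z_\tau+1)u/w_\tau\rfloor$.

We run independent \emph{tiers} $i=1,2,\dots$, each of which proposes a point $Z$ in every step.
A tier is \emph{alive} in step $t$ if its point lies in $U_t$.

\emph{One tier.}
Tier $i$ draws a vector $G^i\in\N^k$ once.
Its coordinates are independent, with $\Pr[G^i_\tau\ge g]=2^{-ig}$ for $g\in\N$.
Let $\mu$ be the law of $G^i$.
For a distribution $\nu$ on $Y_t$, let $P_\nu$ be the law of $G^i+Y$, where $Y\sim\nu$ is independent of $G^i$.
Then $P_\nu(U_t)=1$.
For $Z\ge y$ we have $\mu(Z-y)=2^{i\|y\|_1}\mu(Z)$.
Hence $P_\nu\le2^{i\sqrt k}\mu$ pointwise, and so
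\begin{equation}\label{eq:range}
0\le D(P_\nu\|\mu)\le i\sqrt k .
\end{equation}

The tier works in \emph{phases}, the first of which starts in step $1$.
When a phase starts in step $t$, the tier picks a distribution $\nu$ on $Y_t$ that minimizes $D(P_\nu\|\mu)$, breaking ties by a fixed rule.
A minimizer exists because $Y_t$ is finite and the objective is continuous.
The tier draws a fresh $Y\sim\nu$ and proposes $G^i+Y$ throughout the phase.
The next phase starts in the first step $t'$ with $P_\nu(U_{t'})<1/2$.
Thus the phases depend only on the input, and in every step the tier is alive with probability at least $1/2$.

Let $\nu'$ be the minimizer in step $t'$.
Since $P_{\nu'}$ is supported on $U_{t'}$, Jensen's inequality gives
\[
D(P_{\nu'}\|P_\nu)\ge\log\frac1{P_\nu(U_{t'})}>1 .
\]
The laws available in step $t$ form a convex set, and it contains $P_{\nu'}$ because $Y_{t'}\subseteq Y_t$.
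By \eqref{eq:pyth}, the minimum therefore grows by more than $1$ from each phase to the next.
By \eqref{eq:range}, tier $i$ has at most $1+i\sqrt k\le2i\sqrt k$ phases.

\emph{Combining the tiers.}
In each step we select the first tier that is alive and use the reserve $z(Z)$ of its point $Z$.
Such a tier exists with probability one.
A \emph{segment} is a maximal run of steps in which the selected tier and its phase stay the same.
There are at most as many rounds as segments.

Fix $i$, and cut the sequence of steps wherever one of the tiers $1,\dots,i$ starts a phase.
This gives at most $i(i+1)\sqrt k$ pieces, which depend only on the input.
Within a piece the points of these tiers are fixed, so each of these tiers is alive during an initial part of the piece.
Consequently at most one segment of tier $i$ begins in the piece.
One can begin only if the tiers $1,\dots,i-1$ are all dead in the last step of the piece, and this has probability at most $2^{1-i}$.
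The expected number of segments is thus at most
\[
\sqrt k\sum_{i\ge1}i(i+1)2^{1-i}=16\sqrt k .
\]

Finally, each segment uses a single vector $Y$, and $u\|Y\|_1\le B$.
Hence
\[
w\cdot\max_t z_t\le uk+u\sum_{i\ge1}\|G^i\|_1+B\cdot(\text{number of segments}).
\]
We have $\sum_i\E\|G^i\|_1=k\sum_i1/(2^i-1)\le2k$, and the claim follows.
\end{proof}

An unknown budget is handled by doubling.
For each $B$ that is an integer power of two, the \emph{stage} with budget $B$ consists of the requests after whose arrival the offline optimum lies in $(B/2,B]$.
Each stage is treated as a new instance.
The budgets of all nonempty stages sum to at most four times the final optimum.

\begin{corollary}\label{co:cover}
Suppose that nonempty upward closed subsets of $\N^k$ arrive online, and that we must maintain a nondecreasing vector $x$ lying in all of them at cost $w\cdot x$.
There is a randomized $O(\sqrt k)$-competitive algorithm for this problem.
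In particular, with unrestricted running time, the optimal randomized competitiveness of online set cover with $k$ sets is $\Theta(\sqrt k)$, with or without weights.
\end{corollary}
\begin{proof}
Keep $x=0$ as long as this is feasible.
In the stage with budget $B$, let $\F_t$ consist of the vectors of cost at most $B$ that satisfy all constraints so far.
Let $x$ be the maximum of all reserves named so far and apply Lemma~\ref{le:reserve}.
For set cover, buy set $\tau$ as soon as $x_\tau\ge1$.
The lower bound is Theorem~1.2 of~\cite{DN}.
\end{proof}

\subsection{Urgent Jobs}
Let $J_i$ be the set of urgent jobs released in $[i/2,(i+1)/2)$.
These sets can be scheduled independently of each other.

\begin{lemma}\label{le:local}
$\sum_i\OPT(J_i)\le7\,\OPT$.
\end{lemma}
\begin{proof}
Consider a machine $M$ of type $\tau$ in an optimal schedule.
For every $i$ such that $M$ runs a job of $J_i$, make a copy of $M$ that runs just its jobs from $J_i$.
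Open the copy $s_\tau$ before the first of them and close it after the last.
The copy is open only while $M$ is open, and only within $[i/2-1,i/2+5/2]$.
Almost every point in time lies in exactly seven of these intervals.
\end{proof}

Corollary~\ref{co:cover} is not enough for scheduling $J_i$, since a machine ordered late is of no use to a job released early.
We therefore give each round its own machines.
This is where the bound on the number of rounds is needed.

\begin{lemma}\label{le:urgent}
The urgent jobs can be scheduled online with tardiness $1$ at an expected cost of $O(1+\min\{\sqrt k,1/\varepsilon\})\,\OPT$.
Deterministically, a cost of $O(1+\min\{k,1/\varepsilon\})\,\OPT$ can be achieved.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:local} it suffices to treat one set, say $J_0$.
We describe two methods and use the one with the better guarantee.

\emph{Batching.}
This method follows the idea of delayed schedules in~\cite{MMMR}.
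Let $\varepsilon>0$ and $\delta=1-s=\varepsilon/(1+\varepsilon)$.
Divide $[0,1/2)$ into $O(1+1/\varepsilon)$ intervals of length at most $\delta$.
At the end of an interval that starts at $t$, compute an optimal punctual schedule for the jobs released in it.
This schedule opens no machine before $t-s$.
After delaying it by $1$, it opens no machine before $t+\delta$, so it can still be carried out.
Each interval costs at most $\OPT(J_0)$.

\emph{Reserving.}
Call type $\tau$ \emph{sluggish} if $s_\tau>1/2$.
Split $J_0$ into stages by doubling, and consider the stage with budget $B$.
Let $\F_t$ be the set of vectors $m$, indexed by the sluggish types, with the following property: the first $t$ jobs of the stage have a punctual schedule of cost at most $B$ that opens exactly $m_\tau$ machines of each sluggish type $\tau$.
Idle machines are permitted here.
These families are nonempty and nested, and their members satisfy $w\cdot m\le B$.
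We compute reserves for them with Lemma~\ref{le:reserve} or with the deterministic rule.
If no type is sluggish, the stage is a single round.

We keep a \emph{stock} of sluggish machines that have been opened but not yet assigned.
When the first job of a round arrives, we open just enough machines for the stock to be at least the reserve $z$ of this round.
The round ends when a job of a later round or stage arrives, or at time $1/2$.
At that moment, before any new round is started, we choose a vector $m\le z$ from the last family of the round, together with its schedule.
We restrict this schedule to the jobs of the round and delay it by $1$.
Its sluggish machines are removed from the stock.
Each of its other machines is opened $s_\tau$ before its first job and closed after its last.
All sluggish machines, assigned or not, are closed at time $7/2$.

This is feasible.
The stock of a round was opened no later than the release of its first job, and so it is ready one time unit after that release.
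No job starts before time $1$, so no machine of another type is opened before time $1/2$, when all rounds have ended.
Every job finishes by $d_j+1\le7/2$.

A sluggish machine costs at most $7c_\tau/2\le7w_\tau$.
Each round removes weight at most $B$ from the stock and spends at most $B$ on other types.
The stock left at the end is at most $\max_t z_t$.
The stage therefore costs at most
\[
8B\cdot(\text{number of rounds})+7\,w\cdot\max_t z_t .
\]
This is $O(\sqrt k\,B)$ in expectation with Lemma~\ref{le:reserve}, and $O(kB)$ with the deterministic rule.
Summing over the stages completes the proof.
\end{proof}

\subsection{Patient Jobs}
For a patient job $j$ define
\begin{align*}
W_j&=\mathbb Z\cap[r_j,d_j-1],&
a_{j,\tau}&=\begin{cases}c_\tau p_{j,\tau}&\text{if }p_{j,\tau}\le1,\\ \infty&\text{otherwise,}\end{cases}\\
e_j&=\min\{c_\tau p_{j,\tau}:p_{j,\tau}>1\},&
A_j&=\{\tau:a_{j,\tau}<e_j\},
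\end{align*}
where the minimum of the empty set is $\infty$.
Note that $W_j\neq\emptyset$ and $e_j>1$.

A \emph{plan} buys \emph{openings} $(\tau,t)$ with $t\in\mathbb Z$, at cost $w_\tau$ each.
It either \emph{connects} job $j$ to an opening $(\tau,t)$ with $t\in W_j$, at cost $a_{j,\tau}$, or \emph{dispatches} it at cost $e_j$.
Any number of jobs may be connected to the same opening.
Dispatching corresponds to the exclusive machines of~\cite{MMMR}.
We fix a cheapest plan for the patient jobs and denote both the plan and its cost by $S^*$.

\begin{lemma}\label{le:plan}
We have $S^*\le7\,\OPT$.
Conversely, suppose that a plan is built online, so that each opening $(\tau,t)$ and its jobs are known at time $t$, and each dispatch of a job $j$ is decided at a time in $[r_j,\max\{r_j,d_j-e_j\}]$.
Then the plan can be turned online into a schedule with tardiness $1$ and at most three times the cost.
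\end{lemma}
\begin{proof}
Consider a machine of type $\tau$ that is open during $[a,b]$ in an optimal schedule.
Buy the openings $(\tau,t)$ for all integers $t\in[a-2,b+2]$.
They cost at most $w_\tau(b-a+5)\le6c_\tau(b-a)$, by \eqref{eq:weights} and because $b-a\ge s_\tau$.
For each patient job $j$ on the machine, $W_j$ has a point within distance $2$ of its starting time.
So we can connect $j$ if $p_{j,\tau}\le1$, and we dispatch it otherwise.
Together these jobs cost at most $c_\tau(b-a)$.

For the converse, let $V$ be the total size of the jobs connected to $(\tau,t)$.
\textsc{NextFit} packs them into at most $1+2V$ groups of total size at most $1$ each.
At time $t$ we open one machine per group, and we close it when its group is done.
This costs at most $w_\tau+3c_\tau V$, and each job finishes by $t+2\le d_j+1$.

A dispatched job receives its own machine, of the type $\tau$ that attains $e_j$, at a cost of $w_\tau+e_j\le2e_j$.
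Since $p_{j,\tau}\le\min\{e_j,d_j-r_j\}$, this machine is opened by $d_j-p_{j,\tau}$.
The job thus finishes by $d_j+1$.
\end{proof}

Call an instance of the planning problem \emph{plain} if dispatching is forbidden.
We allow a plain instance to have one additional type of weight $0$.
This is non-metric facility location with deadlines.
The algorithm and the charging argument of the next lemma are those of Azar and Touitou~\cite{AT}.
We give the proof because we need it for arbitrary connection costs.

\begin{lemma}\label{le:plain}
For plain instances there is a deterministic $O(\log k)$-competitive algorithm.
\end{lemma}
\begin{proof}
Let $f_j=\min_\tau(w_\tau+a_{j,\tau})$.
Job $j$ arrives unmarked and with \emph{level} $\lfloor\log f_j\rfloor$.
For a job set $X$, let $F_i(X)$ be the least cost of connecting all of $X$ at a single time if types of weight at most $2^i/k$ can be opened for free.

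At each integer time $t$, as long as some pending job $j$ has $\max W_j=t$, it \emph{triggers} a \emph{service} whose level $i$ is one more than that of $j$.
The service lists the pending jobs of level at most $i$ by the right ends of their windows, starting with $j$.
It connects the shortest prefix $X$ of the list with $F_i(X)\ge2^i$, or the whole list if there is no such prefix.
The remaining listed jobs get level $i$ and are marked with this service, replacing any earlier mark.
All of $X$ except its last job can be connected for at most $2\cdot2^i$, and the last job for at most $2^{i+1}$.
So the service costs at most $4\cdot2^i$.

A service is \emph{primary} if its trigger is unmarked.
Any other service \emph{charges} the service in the mark of its trigger, whose level is lower by one.
A service is charged at most once, because the charging service connects or marks anew all jobs that carry the same mark.
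It therefore suffices to bound the sum of $2^i$ over the primary and the charged services.
Fix an optimal solution, and let $a_j^*$ be the connection cost of $j$ in it.

\emph{Primary services.}
The triggers of two primary services of level $i$ have disjoint windows, as otherwise the earlier service would have connected or marked the later trigger.
If the optimum connects such a trigger $j$ to $(\tau,t)$, then $2^{i-1}\le w_\tau+a_j^*$.
Hence $2^i\le4a_j^*$ or $2^i\le4w_\tau$.
Each opening is used by at most one such trigger per level, so the sum is at most eight times the optimum.

\emph{Charged services.}
Let $S_1$ and $S_2$ be charged services of level $i$, in this order, that connect jobs $j_1$ and $j_2$, respectively.
We claim that $W_{j_1}\cap W_{j_2}=\emptyset$.
Let $S'$ be the service that charges $S_1$, and let $j$ be its trigger.
Then $S'$ precedes $S_2$, since otherwise $S_2$ would have connected $j$ or replaced its mark.
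Moreover, $S'$ takes place at time $\max W_j\ge\max W_{j_1}$.
If the two windows intersected, $j_2$ would thus be pending at $S'$ and have level at least $i+1$ afterwards.
But then $S_2$ could not list it.
This proves the claim.

A charged service left some listed job pending, so its set $X$ has $F_i(X)\ge2^i$.
Hence
\[
2^i\le\sum_{j\in X}a_j^*+\sum_{(\tau,t)}\min\{w_\tau,2^i\},
\]
where the second sum is over the openings with $w_\tau>2^i/k$ to which the optimum connects a job of $X$.
The sets $X$ are disjoint, and by the claim each opening occurs for at most one charged service per level.
Its total contribution is at most
\[
\sum_{i:\,2^i<kw_\tau}\min\{w_\tau,2^i\}\le(3+\log k)\,w_\tau .\qedhere
\]
\end{proof}

It remains to decide which jobs to dispatch.
When a patient job $j$ is released, \ALGO{} applies the first of the following rules that fits.
To \emph{forward} a job means to hand it to the algorithm of Lemma~\ref{le:plain}.

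\begin{enumerate}
\item If $A_j=\emptyset$, dispatch $j$.
\item If $e_j>\kappa$, forward $j$.
\item If $d_j-r_j\ge2\kappa$, let $g_j$ be the largest multiple of $\kappa$ that is at most $d_j-\kappa$.
Forward $j$ with its window cut off after $g_j$ and with connection cost $e_j$ to the additional type of weight $0$.
A connection to that type is carried out as a dispatch.
\item Otherwise $j$ is \emph{critical}, and a \emph{filter} decides at once whether to dispatch or to forward it.
\end{enumerate}

Only the jobs of Rule~3 can use the additional type.
For them $g_j\in W_j$ and $g_j\le d_j-e_j$, so all dispatches are early enough for Lemma~\ref{le:plan}.

Define the \emph{burden} of a set of jobs as the cost of dispatching those that are dispatched at their release, plus the offline optimum of the plain instance formed by the forwarded ones.
Let $o_j$ be the connection or dispatch cost of $j$ in $S^*$.

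\begin{lemma}\label{le:easy}
The jobs handled by Rules 1--3 have burden $O(S^*)$.
\end{lemma}
\begin{proof}
Under Rule~1 we have $e_j\le o_j$.
Under Rule~2 we follow $S^*$ unless it dispatches $j$.
In that case we give $j$ its own opening of a type in $A_j$, at a total cost of at most $\kappa+e_j\le2o_j$.

Under Rule~3 we can follow $S^*$ unless it connects $j$ to an opening $(\tau,t)$ with $t>g_j$.
Then $t<g_j+2\kappa$, so $g_j$ is one of the two largest multiples of $\kappa$ not exceeding $t$.
It suffices to repeat every opening of $S^*$ at these two times.
\end{proof}

A critical job has $|W_j|\le2\kappa$ and $A_j\ne\emptyset$.
Call it \emph{shared} if $S^*$ connects it to a type in $A_j$.
Every other critical job satisfies $o_j\ge e_j>1$.
Say that an opening $(\tau,t)$ \emph{covers} $j$ if $\tau\in A_j$ and $t\in W_j$.

Forwarded shared jobs can be connected as in $S^*$.
A forwarded job that is not shared can be connected to any opening that covers it, at a cost below $o_j$.
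So the burden of the critical jobs is at most the sum of three terms: $S^*$, the cost of the dispatches, and the cost of any set of openings that covers the forwarded unshared jobs.

We give two filters.
The first uses online fractional covering~\cite{AAABN,BN}.
It is deterministic, because rounding is needed only in the analysis.

\begin{lemma}\label{le:filter1}
There is a deterministic filter under which the critical jobs have burden $O(\log\kappa\cdot\log(k\kappa))\,S^*$.
\end{lemma}
\begin{proof}
We keep a variable $x_{\tau,t}$ of cost $w_\tau$ for each possible opening and a variable $v_j$ of cost $e_j$ for each critical job.
All are initially $0$.
Job $j$ brings the constraint
\[
v_j+\sum_{\tau\in A_j}\sum_{t\in W_j}x_{\tau,t}\ge1 ,
\]
which has at most $N=2k\kappa+1$ variables.
While it is violated, we raise each of its variables $y$ at rate $(y+1/N)/\mathrm{cost}(y)$.
Afterwards we dispatch $j$ if $v_j\ge1/2$, and we forward it otherwise.

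The fractional cost grows at rate at most $2$.
No variable exceeds $1$, so a variable $y$ is raised for a total time of at most $\mathrm{cost}(y)\ln(1+N)$.
The openings of $S^*$ and the variables $v_j$ of the unshared jobs have total cost at most $S^*$, and every constraint contains one of them.
Hence the final fractional cost is at most $2\ln(1+N)\,S^*$.
The dispatches cost at most twice as much.

To cover the forwarded unshared jobs, take each opening independently with probability $\min\{1,2x_{\tau,t}\ln\kappa\}$, using the final values of the variables.
Such a job remains uncovered with probability at most $1/\kappa$.
If it does, add an opening for it alone.
By \eqref{eq:weights}, this cost has expectation at most $1\le o_j$.
So some cover costs at most $4\ln\kappa\cdot\ln(1+N)\,S^*+S^*$.
\end{proof}

The second filter has the optimal dependence on $\kappa$.
It groups jobs with almost equal windows, and it dispatches the jobs of a group only until a small fraction of the relevant weight has been spent.

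\begin{lemma}\label{le:filter2}
There is a deterministic filter under which the critical jobs have burden $O(k\Lambda)\,S^*$.
\end{lemma}
\begin{proof}
Let $H=\log\kappa$ and $q=\lceil H^{1/4}\rceil\ge2$.
For a critical job $j$, let $\tau_j$ be a type of least weight in $A_j$, and let $h=\lfloor\log|W_j|\rfloor$.
The \emph{class} of $j$ is
\[
\bigl(\tau_j,\ h,\ \lfloor q\,2^{-h}\min W_j\rfloor,\ \lfloor q\,2^{-h}\max W_j\rfloor\bigr).
\]
We dispatch $j$ if the sum of $e_{j'}$ over the jobs $j'$ of its class seen so far, including $j$, is at most $w_{\tau_j}/q^3$.
Otherwise we forward it.

Within a class, the left ends of the windows differ by less than $2^h/q$, and so do the right ends.
In particular, the windows of a class have a common point.

\emph{Dispatches.}
Dispatched jobs that are not shared cost at most $S^*$ in total.
Consider the shared jobs that $S^*$ connects to one opening $(\tau,t)$.
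They satisfy $w_{\tau_j}\le w_\tau$.
Both ends of such a job's window are within $2^{h+1}$ of $t$, so these jobs fall into at most $k(H+2)(2q+1)^2$ classes.
The dispatches in each of these classes cost at most $w_\tau/q^3$.
Summing over the openings of $S^*$, all dispatches cost $O(kH^{3/4})\,S^*$.

\emph{Classes without a shared job.}
If a job $j$ of such a class is forwarded, we open $\tau_j$ at a common point of the windows, which covers the whole class.
By the dispatch rule,
\[
w_{\tau_j}<q^3\sum_{j'}e_{j'}\le q^3\sum_{j'}o_{j'},
\]
where the sums are over the class.
These openings thus cost at most $q^3S^*=O(H^{3/4})\,S^*$.

\emph{Classes with a shared job.}
For every opening $(\tau,t)$ of $S^*$, open all types of weight at most $w_\tau$ at time $t$ and at the times $t\pm q^i$ for all integers $0\le i\le\log_q(2\kappa)$.
This costs $O(kH/\log q)\,S^*=O(k\Lambda)\,S^*$.

Let $j$ be any job whose class contains a shared job, and let $(\tau,t)$ be the opening of that job in $S^*$.
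Then $w_{\tau_j}\le w_\tau$, and the distance $\Delta$ from $t$ to $W_j$ is less than $2^h/q\le|W_j|/q$.
If $\Delta=0$, then $(\tau_j,t)$ covers $j$.
Otherwise there is a power $q^i$ with $\Delta\le q^i<q\Delta<|W_j|$.
One of the times $t\pm q^i$ then lies in $W_j$, and again $j$ is covered.

Since $H^{3/4}=O(\Lambda)$, the lemma follows.
\end{proof}

\ALGO{} uses the filter with the better guarantee.

\begin{theorem}\label{th:main}
Let $k\ge2$, $c\ge1$ and $\beta=(1+\varepsilon)s$ with $\varepsilon\ge0$.
\ALGO{} has tardiness $\beta$ and is $O(\min\{\sqrt k,1/\varepsilon\}+\Psi)$-competitive.
Its deterministic version is $O(\min\{k,1/\varepsilon\}+\Psi)$-competitive.
Consequently:
\begin{enumerate}
\item For every fixed $k$, the optimal deterministic and the optimal randomized competitiveness are both $\Theta(\Lambda)$.
\item If $c\le2^{k^{1/5}}$ and $\varepsilon\le1/\Psi$, the optimal randomized competitiveness is $\Theta(\min\{\sqrt k,1/\varepsilon\})$ and the optimal deterministic competitiveness is $\Theta(\min\{k,1/\varepsilon\})$.
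\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{le:urgent} takes care of the urgent jobs.
By Lemmas~\ref{le:easy}--\ref{le:filter2}, the patient jobs have burden $O(\Psi/\log k)\,S^*$.
By Lemma~\ref{le:plain}, the plan built online costs $O(\Psi)\,S^*$.
Lemma~\ref{le:plan} turns it into a schedule of cost $O(\Psi)\,\OPT$.

For fixed $k$, both upper bounds are $O(\Lambda)$, which matches Lemma~\ref{le:lbprice}.
If $c\le2^{k^{1/5}}$, then $\Psi=O(k^{2/5}\log k)=O(\sqrt k)$.
If also $\Psi\le1/\varepsilon$, the upper bounds match Lemma~\ref{le:lbtypes}.
\end{proof}

\section{Conclusion}
A tardiness of one setup time is necessary and sufficient for renting heterogeneous machines competitively on arbitrary workloads.
At this threshold we found two sources of loss.
Ordering machines before their use is known costs a factor of $\Theta(\sqrt k)$ with randomization, provided that $c\le2^{k^{1/5}}$.
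Choosing between a slow machine now and a shared fast machine later costs a factor of $\Theta(\log c/\log\log c)$, provided that $k$ is fixed.

We do not know whether the two losses simply add up, that is, whether the optimal randomized competitiveness at $\beta=s$ is $\Theta(\sqrt k+\Lambda)$ for all $k$ and $c$.
We also leave open which of these bounds can be attained in polynomial time for a fixed number of types.

\end{document}
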